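# A Short Complete Proof and a Converse of the Convergence Theorem for Parameter Estimation-Based Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega, Bobtsov, Pyrkin and Aranovskiy showed that a nonlinear system with bounded trajectories admits a convergent observer under two assumptions. A certain partial differential equation must have a left invertible solution, and an associated constant parameter must admit a consistent estimator. A self-contained proof of this theorem is given in a few lines, including boundedness of the observer state and a bound on the observation error. The proof condenses and completes the known argument, but is not simpler in its underlying idea. A converse is also proved: under the first assumption and with bounded trajectories, every convergent observer yields an estimator that is consistent for the parameter values the system can generate. For linear time-invariant systems this leads to exact tests for both assumptions, the second requiring bounded trajectories.

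## 1. Introduction

A parameter estimation-based observer (PEBO), introduced in [1], integrates a measurable signal that equals the time derivative of a function of the state. What remains unknown is the constant of integration, and this is estimated on-line. The main result of [1], its Corollary 1, says that the resulting observer has a bounded state and a convergent estimate.

In [1] the system is first put in cascade form, a regression model is derived in a separate proposition, and the result is then stated as an immediate consequence. Yi, Ortega and Zhang [2] interpret the construction as an invariant foliation. Under additional rank and invariance conditions they also recast it as an immersion and invariance observer. An extension to state-affine systems is given in [3]. The account closest to the one below is that of Yi, Fang and Ortega [4, Section 2.1.2], who point out the role of continuity of the left inverse.

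The aim of this note was a proof simpler than all of these, and that aim is met only in part. The proof below covers the full statement, uses no auxiliary proposition, and supplies the boundedness and uniformity steps left implicit in [1]. However, it rests on the conserved quantity found in [1], and I do not claim that it is strictly simpler than the sketch in [4]. What is added is the following.

- A converse, which I have not seen stated elsewhere. Given the first assumption and bounded trajectories, the theorem is an equivalence.
- An elementary treatment of linear time-invariant (LTI) systems that allows nonlinear changes of coordinates.
- Examples showing that none of the four hypotheses used in the proof can simply be deleted.

Section 2 contains the theorem and its converse, and Section 3 comments on them. LTI systems are treated in Section 4, the examples are in Section 5, and Section 6 concludes.

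## 2. Problem Formulation and Main Result

All mappings are of class $C^1$ on the whole of the relevant Euclidean space. Inputs are measurable and locally bounded. Solutions of differential equations are locally absolutely continuous, and under these conventions they are unique.

### 2.1 The observation problem

Consider the system
$$
\dot x=f_x(x,y,u),\qquad \dot y=f_y(x,y,u), \tag{1}
$$
where $y\in\mathbb R^{n_y}$ and $u\in\mathbb R^m$ are measured and $x\in\mathbb R^{n_x}$ is not. Fix a set of inputs $\mathcal U$. The system has *bounded trajectories* if, for each $u\in\mathcal U$, each solution of (1) is defined and bounded on $[0,\infty)$. This is a standing hypothesis in [1].

A system
$$
\dot\xi=F(\xi,y,u),\qquad \hat x=G(\xi,y,u) \tag{2}
$$
is a *convergent observer* if, for all $u\in\mathcal U$ and all $(x(0),y(0),\xi(0))$, the state $\xi$ is defined and bounded on $[0,\infty)$ and $\hat x(t)-x(t)\to0$.

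### 2.2 The two assumptions

**Assumption 1.** For some $n_z\ge n_x$ there are mappings $\phi(x,y)\in\mathbb R^{n_z}$, $\phi^{\mathtt L}(z,y)\in\mathbb R^{n_x}$ and $h(y,u)\in\mathbb R^{n_z}$ such that, for all $x,y,u$,
$$
\phi^{\mathtt L}(\phi(x,y),y)=x, \tag{3}
$$
$$
\frac{\partial\phi}{\partial x}f_x(x,y,u)+\frac{\partial\phi}{\partial y}f_y(x,y,u)=h(y,u). \tag{4}
$$

**Assumption 2.** There are mappings $H(\chi,\zeta,y,u)\in\mathbb R^{n_\zeta}$ and $N(\chi,\zeta,y,u)\in\mathbb R^{n_z}$ with the following property. Take any $u\in\mathcal U$, any initial condition $(\chi_0,y_0,\zeta_0)$ and any parameter of the form
$$
\theta=\phi(x_0,y_0)-\chi_0,\qquad x_0\in\mathbb R^{n_x}. \tag{5}
$$
Then the solution of
$$
\dot\chi=h(y,u),\qquad
\dot y=f_y\big(\phi^{\mathtt L}(\chi+\theta,y),y,u\big),\qquad
\dot\zeta=H(\chi,\zeta,y,u) \tag{6}
$$
is defined on $[0,\infty)$, $\zeta$ is bounded, and $\hat\theta:=N(\chi,\zeta,y,u)$ tends to $\theta$.

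These are the assumptions of [1], where the middle equation of (6) is called the regression model and $\theta$ is defined by (5). One could instead demand consistency for every $\theta\in\mathbb R^{n_z}$. That hypothesis implies Assumption 2, so the theorem below covers it too.

### 2.3 Main result

**Theorem 1** ([1, Corollary 1]). *Let (1) have bounded trajectories and satisfy Assumptions 1 and 2. Then*
$$
\dot\chi=h(y,u),\qquad \dot\zeta=H(\chi,\zeta,y,u),\qquad
\hat x=\phi^{\mathtt L}\big(\chi+N(\chi,\zeta,y,u),y\big) \tag{7}
$$
*is a convergent observer with state $\xi=(\chi,\zeta)$.*

**Proof.** Fix $u\in\mathcal U$ and the initial conditions. By (4), the signal
$$
\theta:=\phi(x,y)-\chi
$$
has zero derivative. It is therefore constant, and $\chi$ is bounded because $(x,y)$ is.

By (3), $x=\phi^{\mathtt L}(\chi+\theta,y)$, so $(\chi,y,\zeta)$ is the solution of (6) for this $\theta$. By Assumption 2, $\zeta$ is defined and bounded on $[0,\infty)$ and $\hat\theta\to\theta$.

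Let $L$ be a Lipschitz constant of $\phi^{\mathtt L}$ on a closed ball containing all points within distance one of the bounded curve $(\chi+\theta,y)$. Once $|\hat\theta-\theta|\le1$,
$$
|\hat x-x|=\big|\phi^{\mathtt L}(\chi+\hat\theta,y)-\phi^{\mathtt L}(\chi+\theta,y)\big|\le L\,|\hat\theta-\theta|, \tag{8}
$$
and the right-hand side tends to zero. ∎

### 2.4 A converse

**Proposition 1.** *Let (1) have bounded trajectories and satisfy Assumption 1. Then Assumption 2 holds if and only if (1) admits a convergent observer.*

**Proof.** One direction is Theorem 1. For the other, let (2) be a convergent observer and set
$$
H(\chi,\zeta,y,u):=F(\zeta,y,u),\qquad
N(\chi,\zeta,y,u):=\phi\big(G(\zeta,y,u),y\big)-\chi. \tag{9}
$$
Take $u$, $(\chi_0,y_0,\zeta_0)$, $x_0$ and $\theta$ as in Assumption 2. Let $(x,y)$ solve (1) from $(x_0,y_0)$. Let $\zeta$ be the state of (2) started at $\zeta_0$, with estimate $\hat x$, and put $\chi:=\phi(x,y)-\theta$.

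By (3)–(5), $(\chi,y,\zeta)$ is the solution of (6) from $(\chi_0,y_0,\zeta_0)$. It is defined on $[0,\infty)$, $\zeta$ is bounded, and
$$
\hat\theta-\theta=\phi(\hat x,y)-\phi(x,y).
$$
This tends to zero because $(x,y)$ is bounded, $\hat x-x\to0$, and $\phi$ is Lipschitz on balls. ∎

## 3. Discussion

**R1** The constancy of $\theta$ and the identity $x=\phi^{\mathtt L}(\chi+\theta,y)$ are the content of [1, Proposition 1]. They are rederived above, without introducing the transformed system. Apart from uniqueness of solutions, the only tools are the chain rule and the mean value inequality.

**R2** By (8), the observer inherits any asymptotic rate of the estimator, with a constant that depends on the trajectory. The input need not be bounded on $[0,\infty)$.

**R3** The open-loop integrator $\chi$ cannot drift when the model and the measurements are exact and the trajectories are bounded. Nothing is claimed for biased or noisy measurements, which are discussed in [1, R5].

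**R4** Substituting (9) in (7) and using (3) gives $\hat x=G(\zeta,y,u)$. Hence, under the hypotheses of Proposition 1, the estimate of every convergent observer is reproduced exactly by a PEBO. It also follows that the validity of Assumption 2 does not depend on which solution of (3), (4) is selected.

**R5** In [2, Proposition 5] the sum $\chi+N$ is used as an estimate of $\phi$, in order to pass from a PEBO to another kind of observer. Formula (9) uses the same relation in the opposite direction. It gives consistency for the parameters (5), and no claim is made for other values of $\theta$.

## 4. The Linear Time-Invariant Case

Consider
$$
\dot x=A_{11}x+A_{12}y+B_1u,\qquad \dot y=A_{21}x+A_{22}y+B_2u. \tag{10}
$$
In [1, Section 4] the mapping $\phi$ is taken to be linear. The Popov–Belevitch–Hautus test and an identifiability criterion are then used to argue that observability neither implies nor follows from Assumption 1, and that it is necessary for Assumption 2. The next result needs neither tool and does not restrict $\phi$ to be linear.

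**Proposition 2.** *For the system (10) the following hold.*

*(C1) Assumption 1 holds if and only if $\ker A_{21}\subseteq\ker A_{11}$.*

*(C2) Suppose that Assumption 1 holds, that $\mathcal U$ is nonempty and that the trajectories are bounded. Then Assumption 2, observability, and the condition $\ker A_{21}=\{0\}$ are equivalent.*

**Proof.** (C1) Let Assumption 1 hold and let $A_{21}v=0$. Evaluating (4) at $(x,y,u)=(sv,0,0)$ gives
$$
s\,\frac{\partial\phi}{\partial x}(sv,0)\,A_{11}v=h(0,0),\qquad s\in\mathbb R.
$$
Taking $s=0$ shows that $h(0,0)=0$. Dividing by $s$ and letting $s\to0$ then gives $\frac{\partial\phi}{\partial x}(0,0)A_{11}v=0$. Differentiating (3) in $x$ shows that $\frac{\partial\phi}{\partial x}$ is injective, so $A_{11}v=0$.

Conversely, the inclusion of kernels provides a matrix $M$ with $A_{11}=MA_{21}$. Then (3) and (4) hold with
$$
\phi=x-My,\qquad \phi^{\mathtt L}=z+My,\qquad h=(A_{12}-MA_{22})y+(B_1-MB_2)u.
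$$

(C2) Suppose that $A_{21}v=0$ for some $v\ne0$. By (C1), $A_{11}v=0$, so $(x+v,y)$ solves (10) whenever $(x,y)$ does. The system is therefore unobservable. An observer produces the same estimate for both solutions and so cannot converge to both. By Theorem 1, Assumption 2 fails.

Suppose instead that $A_{21}$ is injective. The second equation of (10) determines $x$ from the signals $y$ and $u$, so the system is observable. Choose $K$ with $KA_{21}=A_{11}+I$ and take the classical reduced-order Luenberger observer [5]
$$
\hat x=\xi+Ky,\qquad \dot\xi=-\hat x+(A_{12}-KA_{22})y+(B_1-KB_2)u.
$$
Substituting (10) gives $\frac{d}{dt}(\hat x-x)=-(\hat x-x)$. Thus $\hat x-x\to0$ and $\xi=\hat x-Ky$ is bounded. By Proposition 1, Assumption 2 holds. ∎

The two non-implications in [1] follow from (C1). The chain $\dot y=x_1$, $\dot x_1=x_2$, $\dot x_2=0$ is observable and violates the kernel inclusion. The system $\dot x=\dot y=0$ satisfies the inclusion and is unobservable.

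## 5. Three Examples

Besides regularity, the proof of Theorem 1 uses four hypotheses: (3), (4), consistency of the estimator, and bounded trajectories. In each case below the chosen mappings satisfy three of the four, and the estimate (7) does not converge. All variables are scalar and there is no input.

### 5.1 The left inverse and the partial differential equation

Consider the oscillator $\dot x=-y$, $\dot y=x$, whose trajectories are bounded. For $a,b>0$ take
$$
\phi=x,\qquad \phi^{\mathtt L}=bz,\qquad h=-ay,\qquad N=\zeta+y,\qquad H=-b(\chi+\zeta+y).
$$
Along (6), the quantity $b(\chi+\theta)^2+ay^2$ is constant and $\dot{\hat\theta}=-b(\hat\theta-\theta)$. Hence $\zeta=\hat\theta-y$ is bounded and the property in Assumption 2 holds.

Along the oscillator itself, the error $e=\hat x-x$ of (7) satisfies
$$
\dot e=-be+(1-ab)y.
$$
For $(x,y)=(\cos t,\sin t)$ and $ab\neq1$, the error approaches a nonzero sinusoid. The choice $(a,b)=(1,2)$ violates only (3), and $(a,b)=(2,1)$ violates only (4).

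### 5.2 Consistency of the estimator

Keep the oscillator with $a=b=1$, but take $H=N=0$. Then $\hat x-x=-\theta$ at all times, and this is nonzero whenever $\chi(0)\ne x(0)$.

### 5.3 Boundedness of the trajectories

Boundedness is needed for convergence of the estimate, and not only to bound $\chi$. Consider
$$
\dot x=\sqrt{1+x^2},\qquad \dot y=1+\operatorname{arsinh}x-y.
$$
Assumption 1 holds with $\phi=\operatorname{arsinh}x$, $\phi^{\mathtt L}=\sinh z$ and $h=1$. With $H=0$ and $N=y-\chi$, the system (6) is affine and gives $\dot{\hat\theta}=\theta-\hat\theta$. So Assumption 2 holds, with exponential convergence.

The estimate (7) is $\hat x=\sinh y$. Along the solution $x=\sinh t$, $y=t+e^{-t}$,
$$
\hat x-x=\sinh(t+e^{-t})-\sinh t\ \ge\ e^{-t}\cosh t\ >\ \tfrac12 .
$$
Thus smoothness of $\phi^{\mathtt L}$ and convergence of $\hat\theta$ do not by themselves imply convergence of $\hat x-x$. Some uniformity, such as that used in (8), is required.

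## 6. Conclusions

The PEBO theorem follows from one conserved quantity and one Lipschitz bound. For systems with bounded trajectories that satisfy Assumption 1, the same two facts show that a consistent estimator exists exactly when a convergent observer does. For LTI systems in this class, with a nonempty input set, that happens exactly when the system is observable.

The examples show that every proof must use each of the four hypotheses, and the proof in Section 2 does little more than invoke them in turn. This suggests, but does not prove, that no substantially simpler argument exists. The real difficulty of the method lies in verifying its assumptions, on which see [3, 4].
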